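# K-Medians Below the Greedy Set-Cover Bound by Randomized Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the general (non-metric) k-medians problem on $n$ elements. Suppose some fractional solution uses $k\ge 1$ medians and has finite total distance $D$. For $n/k$ above an absolute constant, we find a solution of total distance at most $D$ with at most
$$k\,[\ln(n/k)-\ln\ln\ln(n/k)+O(\ln\ln\ln\ln(n/k))]$$
medians. The algorithm is randomized, always meets this guarantee, and runs in expected polynomial time. Young's 2025 algorithm needs $k[2\ln(n/k)+O(1)]$ medians to reach distance $D$. Our bound is smaller, by an unbounded multiple of $k$, even than the bound $k[1+\ln(n/k)]$ of the greedy algorithm for the special case of set cover. We also give a version for sites with positive weights, and an unweighted bound in terms of $n$ alone.

## 1 Introduction

An instance of k-medians consists of *sites*, $n$ *elements*, and *distances* $\mathrm{dist}(s,e)\in[0,\infty]$, which need not be metric. The distance of a set $C$ of sites is $\mathrm{dist}(C)=\sum_e\min_{s\in C}\mathrm{dist}(s,e)$. One seeks a set of at most $k$ sites with the least distance.

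The problem contains set cover, so approximation algorithms are allowed to open more than $k$ sites. Young [14] showed that $\lceil k\ln(n+n/\epsilon)\rceil$ sites suffice to come within a factor $1+\epsilon$ of the optimal distance. We ask how few suffice when no distance may be lost.

**Weighted and Fractional Variants.** In the weighted problem each site has a size, $\mathrm{size}(s)>0$, and $k$ bounds the total size of the chosen sites. The largest size is $w_{\max}$. In the unweighted problem all sizes are 1 and $1\le k\le n$. All finite input numbers are rational.

A *fractional solution* $x$ satisfies $0\le x(s,e)\le x(s)$ and $\sum_s x(s,e)=1$. With the convention $0\cdot\infty=0$, put
$$\mathrm{size}(x)=\sum_s \mathrm{size}(s)x(s),\qquad \mathrm{dist}(x)=\sum_{s,e}\mathrm{dist}(s,e)x(s,e),\qquad \mathrm{load}(x)=\sum_{s,e}\mathrm{size}(s)x(s,e).$$
The *k-medians LP* minimizes $\mathrm{dist}(x)$ subject to $\mathrm{size}(x)\le k$.

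In the unweighted problem the load is $n$. In general, let $\Delta$ be the largest number of elements at finite distance from one site. A fractional solution of size at most $k$ and finite distance has load at most $\min\{\Delta k,\ n w_{\max}\}$.

**Results.** Write $\ln_j$ for the $j$-fold iterated logarithm, and define
$$\alpha(d)=\ln d-\ln_3 d+6\ln_4 d+31 .$$
Our main result, Guarantee 1, applies to any fractional solution of size at most $k$, finite distance $D$, and load at most $dk$, where $d$ is at least an absolute constant $d_0$. It rounds this solution to a set of distance at most $D$ and size at most $\alpha(d)k+w_{\max}$. Figure 1 shows the consequences.

| source | variant | distance | size |
|---|---|---|---|
| [14] | unweighted | $(1+\epsilon)D$ | $\lceil k\ln(n+n/\epsilon)\rceil$ |
| [16] | unweighted | $D$ | $k[1+2\ln(n/k)]$ |
| Corollary 1 | unweighted, $n/k\ge d_0$ | $D$ | $k[\ln(n/k)-\ln_3(n/k)+O(\ln_4(n/k))]$ |
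| Guarantee 2 | unweighted, $n$ large | $D$ | $k[\ln n-\ln_2 n-\ln_3 n+O(\ln_4 n)]$ |
| [14] | weighted | $(1+\epsilon)D$ | $k[1+\ln(n+n/\epsilon)]$ |
| Corollary 1 | weighted, $\Delta\ge d_0$ | $D$ | $k[\ln\Delta-\ln_3\Delta+O(\ln_4\Delta)]$ |

*Figure 1: Old and new guarantees. Here $D<\infty$ is the LP optimum in the unweighted rows and the integer optimum in the weighted rows.*

The improvement is asymptotic, and $d_0$ is very large. The algorithms of [14, 16] are deterministic and combinatorial, whereas ours use randomness and solve linear programs. They are Las Vegas algorithms: the output always meets the guarantee, and the expected running time is polynomial.

**Method.** We sample from the fractional solution, but stop about $\ln_3 d$ rounds earlier than usual. Two facts make this possible.

The first concerns distance. After a light filtering step, the sample is very likely to be *one site away* from meeting the distance bound, however the remaining elements are later covered within their filtered radii (Lemma 2). What remains is a pure covering problem.

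The second concerns that covering problem. On every instance, the expected value of its LP is $o(k)$ as $d\to\infty$ (Lemma 3). So we can afford to solve it afresh and round it. To prove this we force extra elements to remain uncovered, and show that a large dual solution would then violate one of its own constraints.

**Previous Work.** Lin and Vitter [8] introduced filtering and obtained distance $(1+\epsilon)D$ with $(1+1/\epsilon)(1+\ln n)k$ sites. Young [14, 15] gave the sampling scheme on which ours is built. Chrobak, Kenyon, Noga and Young [3] removed the loss in distance by adding one site at the end, using $O(k\log n)$ sites in all.

The closest work is Young's recent bound $k[1+2\ln(n/k)]$ [16], which uses a capped distance. That paper asks whether the coefficient 2 can be lowered and whether the result extends to weighted sites. Our capped distance and final extra site are adapted from [3, 14, 16].

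For set cover, the greedy ratio is at most the harmonic number $H_\Delta$ [4, 7, 9]. Without weights it is also at most $1+\ln(n/k)$, and at most $\ln n-\ln_2 n+O(1)$ [11]. Fürer and Yu [5] improve $H_\Delta$ by an additive constant in the unweighted case. Gupta, Lee and Li [6] improve it by $\Omega((\log\Delta)^2/\Delta)$ in the weighted case, for fixed $\Delta$. Trevisan's hardness bound of $\ln\Delta-O(\ln_2\Delta)$ [13] limits the saving one can hope for.

Several tools in our analysis are standard elsewhere. These are repairing a random cover by cheapest sets (see [12]), obtaining stability by quadratic regularization [2], and comparing a random experiment with a planted one (see [1]). That small codegrees permit economical covers is familiar from the nibble method [10]. We make no assumption on codegrees.

## 2 K-Medians Algorithm

This section presents the rounding scheme, shown in Figure 2, and proves its guarantee. It treats weighted and unweighted instances together. One lemma is left for Section 3.

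> **input:** *fractional solution $x^*$ of size at most $k$, distance at most $D$, and load at most $dk$.*
> **output:** *a set $C$ of sites.*
>
> 1. Choose an integer $t$ with $\alpha(d)-30\le t\le\alpha(d)-28$. Apply Lemma 1 with $\eta=1/t$ to get stars $S$ with values $z_S$ and weights $w_S$.
> 2. In each of $t$ rounds, draw each star $S$ independently with probability $1-\exp(-z_S)$. Let $U$ be the set of elements in no drawn star.
> 3. Compute a minimum-weight fractional cover $z'$ of $U$ by stars. Draw each star $S$ independently with probability $1-\exp(-z'_S\ln\ln t)$.
> 4. For each element still uncovered, take a star of least weight containing it.
> 5. Let $C$ consist of the sites of the stars from steps 2–4. Add a site $s$ minimizing $\mathrm{dist}(C\cup\{s\})$, and return the result.

*Figure 2: The rounding scheme. The algorithm repeats it until the output has distance at most $D$ and size at most $(t+28)k+w_{\max}$.*

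**Guarantee 1.** *There is an absolute constant $d_0$ with the following property. Let $d\ge d_0$, and let $x^*$ be a fractional solution of size at most $k$, distance at most $D<\infty$, and load at most $dk$. Then the algorithm returns, in expected polynomial time, a set $C$ with*
$$\mathrm{dist}(C)\le D\qquad\text{and}\qquad \mathrm{size}(C)\le\alpha(d)\,k+w_{\max}.$$

**Stars.** A *star* is a nonempty set $S$ of elements together with a site $s(S)$. Its weight is $w_S=\mathrm{size}(s(S))$. Stars at different sites are distinct even when they have the same elements.

**Lemma 1.** *Let $x^*$ have size at most $k$, distance at most $D<\infty$, and load at most $dk$. Let $0<\eta<1$ and $k'=k/(1-\eta)$. In polynomial time one can find stars with values $z_S>0$, and finite radii $R_e$, with the following properties.*

*(a) $\sum_{S\ni e}z_S=1$ for each $e$. Also $\sum_S z_Sw_S\le k'$ and $\sum_S z_Sw_S|S|\le dk'$.*

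*(b) $\mathrm{dist}(s(S),e)\le R_e$ whenever $e\in S$.*

*(c) Put $D'=\sum_S z_S\sum_{e\in S}\mathrm{dist}(s(S),e)$ and $\Gamma=\sum_eR_e-D'$. Then $\Gamma\ge0$ and $D'+\eta\Gamma\le D$.*

**Proof:** For each $e$, discard the farthest $\eta$ units of its assignment, splitting one site's share if necessary. Let $R_e$ be the largest distance at which some assignment remains. Divide what remains by $1-\eta$ and call the result $x'(s,e)$.

For a site $s$, let $u_1<u_2<\cdots$ be the distinct positive values of $x'(s,\cdot)$, and let $u_0=0$. For each $j$ create the star $\{e:x'(s,e)\ge u_j\}$ at $s$, with value $u_j-u_{j-1}$. The stars at $s$ that contain $e$ have total value $x'(s,e)\le x^*(s,e)/(1-\eta)$. All the stars at $s$ have total value at most $x^*(s)/(1-\eta)$. This gives (a), (b) and $\Gamma\ge0$.

The discarded part of $e$'s assignment lay at distance at least $R_e$. Hence $D\ge(1-\eta)D'+\eta\sum_eR_e=D'+\eta\Gamma$. □

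**The distance.** Define the *capped distance*
$$\mathrm{cap}(C)=\sum_e\min\Big\{R_e,\ \min_{s\in C}\mathrm{dist}(s,e)\Big\}.$$
Call $C$ *ready* if $\mathrm{cap}(C\cup\{s\})\le D$ for some site $s$. Supersets of ready sets are ready. By Lemma 1(b), if $C$ contains the sites of a collection of stars covering every element, then $\mathrm{cap}(C)=\mathrm{dist}(C)$.

**Lemma 2.** *Let $Z=\sum_Sz_S$. Draw $T$ stars independently from the distribution $z/Z$. The set of their sites fails to be ready with probability at most $(1-1/Z)^T/\eta$.*

**Proof:** If $\Gamma=0$, then $\mathrm{cap}(\emptyset)=D'\le D$ and every set is ready. So assume $\Gamma>0$.

Let $C_j$ be the set of sites after $j$ draws, and put $\xi_j=\mathrm{cap}(C_j)-D'$, so that $\xi_0=\Gamma$. An element $e$ lies in the next star $S$ with probability $1/Z$. In that case its capped distance becomes at most $\mathrm{dist}(s(S),e)$, and in any case it does not increase. Summing over $e$ gives
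$$\mathbb E[\xi_{j+1}\mid C_j]\le(1-1/Z)\,\xi_j .$$

The variable $\xi_j$ can be negative, so Markov's inequality does not apply to it. Define $X_j=0$ if $C_j$ is ready, and $X_j=\xi_j$ otherwise.

If $C_j$ is not ready, then $\xi_j\ge\xi_{j+1}>D-D'\ge\eta\Gamma$ for *every* outcome of the next draw, so $X_{j+1}\le\xi_{j+1}$. If $C_j$ is ready, then $X_{j+1}=0$. Thus $X_j\ge0$ always, and $\mathbb E[X_{j+1}]\le(1-1/Z)\mathbb E[X_j]$.

It follows that $\mathbb E[X_T]\le(1-1/Z)^T\Gamma$. Since $X_T>\eta\Gamma$ whenever $C_T$ is not ready, Markov's inequality finishes the proof. □

**The size.** For a set $V$ of elements, let
$$\mathrm{LP}(V)=\min\Big\{\sum_Sw_Sz'_S:\ z'\ge0,\ \ \sum_{S\ni e}z'_S\ge1\ \text{ for all } e\in V\Big\}.$$

**Lemma 3.** *Let $t$ be an integer larger than an absolute constant. Put $L=\ln t$, $\ell=\ln L$ and $\mu=L/\ell^6$. Suppose stars with positive values and weights satisfy*
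$$\sum_{S\ni e}z_S=1\ \text{ for all } e,\qquad \sum_Sz_Sw_S\le\kappa,\qquad \exp(-t)\sum_Sz_Sw_S|S|\le\mu\kappa .$$
*Then the set $U$ left by step 2 satisfies $\mathbb E[\mathrm{LP}(U)]\le24\kappa/\ell$.*

**Proof of Guarantee 1:** For large $d$ we have $\sqrt{\ln d}\le t\le\ln d$. The choice of $t$ therefore gives
$$d\exp(-t)\le\exp(-1)\frac{\ln_2d}{(\ln_3d)^6}\le\mu .$$
So Lemma 3 applies with $\kappa=k'$.

The stars of step 2 have expected weight at most $tk'$. Those of step 3 have expected weight at most $\ell\,\mathbb E[\mathrm{LP}(U)]\le24k'$.

An element $e$ reaches step 4 with probability at most $\exp(-t)/L$. The star taken for it weighs at most $\sum_{S\ni e}z_Sw_S$. So step 4 has expected weight at most $\mu k'/L\le k'$.

The expected total is thus at most $(t+25)k'$. By Markov's inequality, with probability at least $1/(t+26)$ the total is at most $(t+26)k'\le(t+28)k$.

Now consider the distance. The set of stars drawn in step 2 has the same distribution as in Lemma 2 with $T$ a Poisson variable of mean $tZ$. For this $T$ we have $\mathbb E[(1-1/Z)^T]=\exp(-t)$. So the sites from step 2 are ready except with probability at most $t\exp(-t)$. When they are ready, step 5 returns a set of distance at most $D$, because the stars of steps 2–4 cover every element.

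A run therefore succeeds with probability at least $1/(t+26)-t\exp(-t)\ge1/(2t)$. Computing the sampling probabilities to polynomially many bits lowers this by at most $1/(4t)$. Success can be checked exactly, the expected number of runs is $O(t)$, and $t+28\le\alpha(d)$. □

**Corollary 1.** *The following can be found in expected polynomial time.*

*(a) For an unweighted instance with finite LP optimum $D$: a set of distance at most $D$ with at most $\alpha(d)k+1$ sites, where $d=\max\{d_0,n/k\}$.*

*(b) For a weighted instance with finite integer optimum $D$: a set of distance at most $D$ and size at most $(\alpha(d)+1)k$, where $d=\max\{d_0,\min\{\Delta,nw_{\max}/k\}\}$.*

**Proof:** Solve the k-medians LP and apply Guarantee 1. For (b), first delete the sites of size greater than $k$, which no feasible integer solution uses. □

An additive term of order $w_{\max}$ is unavoidable in Guarantee 1. Take one element, a site of size 1 at distance 1, and a site of large size $b$ at distance 0. Assigning a $1/b$ share to the second site gives size and load below 2, and distance below 1. Any integer solution with distance below 1 must open the second site.

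The distance bound can also be met for many groups of elements at once.

**Corollary 2.** *Under the assumptions of Guarantee 1, let $g\le\sqrt d$ subsets of the elements be given. In expected polynomial time one can find a set of size at most $\alpha(d)k+g\,w_{\max}$ under which each subset's total distance is at most its total distance under $x^*$.*

**Proof:** Lemmas 1(c) and 2 hold, with the same stars and proofs, when the sums over elements are restricted to one subset and $D$ is that subset's distance under $x^*$. In step 5, add one site for each subset. The probability that some subset's bound fails is at most $gt\exp(-t)\le t\mu/\sqrt d=o(1/t)$. □

## 3 The Leftover Linear Program

This section proves Lemma 3. We keep its notation and take $t$ sufficiently large throughout. Nothing defined here has to be computed by the algorithm.

For a vector $y$ indexed by elements, write $y(B)=\sum_{e\in B}y_e$ and $|y|=\sum_ey_e$. Let $p_e=\min_{S\ni e}w_S$.

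**A stable dual solution.** Let $\mathcal Y(V)$ be the set of vectors $y\ge0$ that vanish outside $V$ and satisfy $y(S)\le w_S$ for every star. By LP duality, $\mathrm{LP}(V)$ is the maximum of $|y|$ over $\mathcal Y(V)$. Let $y^V$ be the unique maximizer over $\mathcal Y(V)$ of
$$\Psi(y)=\sum_e\Big(y_e-\frac{y_e^2}{2p_e}\Big).$$
Every feasible $y$ has $y_e\le p_e$, and hence $|y|/2\le\Psi(y)\le|y|$. Therefore
$$\mathrm{LP}(V)\le2|y^V|.\tag{1}$$

**Lemma 4.** *If $V\subseteq V'$ and $V'\setminus V$ is covered by stars of total weight $b$, then*
$$\sum_e\frac{(y^{V'}_e-y^V_e)^2}{p_e}\le2b .$$

**Proof:** We have $y^V\in\mathcal Y(V')$. Expand $\Psi$ about its maximizer $y^{V'}$ on this convex set. The linear term is non-positive, so
$$\Psi(y^V)\le\Psi(y^{V'})-\sum_e\frac{(y_e^{V'}-y_e^V)^2}{2p_e}.$$
On the other hand, setting $y^{V'}$ to zero outside $V$ gives a point of $\mathcal Y(V)$ and lowers $\Psi$ by at most $y^{V'}(V'\setminus V)\le b$. So $\Psi(y^V)\ge\Psi(y^{V'})-b$. □

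**Light stars and crowding.** Let $U_i$ be the set of elements uncovered after $i$ rounds, so that $U=U_t$. Put $Y=y^U$. Define
$$n_i(f)=\exp(i-t)\,\mathbf 1[f\in U_i],\qquad N_i(S)=\sum_{f\in S}n_i(f).$$
An uncovered element survives a round with probability $\exp(-1)$. Thus $N_i(S)$ is a non-negative martingale, and
$$\mathbb E\sum_Sz_Sw_SN_i(S)=\sum_Sz_Sw_SN_0(S)\le\mu\kappa.\tag{2}$$

Let $M=\ell\mu=L/\ell^5$. Call $S$ *light at time $i$* if $N_j(S)\le M$ for all $j\le i$. Let $\chi_i(S)$ be the indicator of this event.

We will average over the times $I=\{0,1,\dots,t-\lceil\sqrt t\,\rceil\}$, giving time $i$ weight $1/(t-i)$. The total weight is
$$H=\sum_{i\in I}\frac1{t-i}\ge L/3 .$$

For elements $e,f$ of a common star, their *codegree* is $z_{ef}=\sum_{S\ni e,f}z_S\in(0,1]$. For $i\in I$ and $e,f\in S$, define
$$c_i(e,f)=\frac{10\ell}{\max\big\{10\ell,\ -\ln((t-i)z_{ef})\big\}},\qquad a_i(S,e)=\min\Big\{1,\ \ell\sum_{f\in S}n_i(f)\,c_i(e,f)\Big\}.$$
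The number $c_i(e,f)\le1$ is small when the remaining rounds are very unlikely to draw a star containing both $e$ and $f$. We call $a_i(S,e)$ the *crowding* of $e$ in $S$. The next lemma bounds its weighted sum over the times at which $S$ is light.

**Lemma 5.** *For $e\in S$, let $A(S,e)=\sum_{i\in I}\chi_i(S)\,a_i(S,e)/(t-i)$. Then*
$$\Pr[A(S,e)>H/2\mid e\in U]\le1/L .$$

**Proof:** Condition throughout on $e\in U$. Stars containing $e$ are then never drawn, and all other draws keep their distribution. So for $f\in S$,
$$\mathbb E[n_{i+1}(f)\mid\text{first $i$ rounds}]=\exp(z_{ef})\,n_i(f).$$

Fix $h\in I$ and condition also on the first $h$ rounds. We claim that the terms of $A(S,e)$ with $i\ge h$ have expected sum $O(L/\ell^2)$. They vanish if $\chi_h(S)=0$, so assume $\chi_h(S)=1$.

Let $\sigma$ be the first time at which $S$ is not light, or $t$ if there is none. Put
$$\rho_i(f)=\mathbb E[\chi_i(S)n_i(f)],\qquad\rho(f)=\mathbb E[n_\sigma(f)].$$
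Since $N_\sigma(S)\le\exp(1)N_{\sigma-1}(S)\le3M$, we have $\sum_{f\in S}\rho(f)\le3M$. For $h\le i\le t$, summing the expected increments gives
$$\mathbb E[n_{\min(i,\sigma)}(f)]=n_h(f)+(\exp(z_{ef})-1)\sum_{j=h}^{i-1}\rho_j(f).$$
The left side is at least $\rho_i(f)$. The right side is non-decreasing in $i$ and equals $\rho(f)$ at $i=t$. Hence
$$\rho_i(f)\le\rho(f)\qquad\text{and}\qquad z_{ef}\sum_{i=h}^{t-1}\rho_i(f)\le\rho(f).\tag{3}$$

Fix $f$ and write $r=t-i$. We bound the sum of $\rho_i(f)c_i(e,f)/r$ over $h\le i<t$. The terms with $rz_{ef}\ge1$ have $1/r\le z_{ef}$, so by (3) they contribute at most $\rho(f)$.

The other terms have $r\le r^*$, where $r^*=\min\{t,1/z_{ef}\}$. Group them by the value of $u=\lfloor\ln(r^*/r)\rfloor$, which lies between $0$ and $L$. Within a group the numbers $1/r$ sum to at most 2. For $u\ge1$ we have $c_i(e,f)\le10\ell/u$. By (3), these terms contribute at most
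$$2\rho(f)\Big(1+\sum_{1\le u\le L}\frac{10\ell}u\Big)=O(\ell^2)\,\rho(f).$$
Summing over $f$ and multiplying by $\ell$ gives $O(\ell^3M)=O(L/\ell^2)$, as claimed.

Since $H/2\ge L/6$, Lemma 7 in the Appendix now bounds the probability in question by $2^{-\Omega(\ell^2)}\le1/L$. □

**Planting.** We next show that elements with small crowding carry little dual value.

**Lemma 6.** *For each $i\in I$,*
$$\mathbb E\sum_Sz_S\,\chi_i(S)\sum_{e\in S}\big(1-a_i(S,e)\big)Y_e\le5\kappa/\ell .$$

**Proof:** Condition on the first $i$ rounds until the last step of the proof. Put $r=t-i$ and $q=\exp(-r)$.

Let $\Pi$ be the record of the draws in the last $r$ rounds. Write $y[\Pi]=y^V$, where $V$ is the part of $U_i$ that $\Pi$ leaves uncovered. Thus $Y=y[\Pi]$. For $B\subseteq U_i$, let $\Pi-B$ be obtained by deleting all draws of stars that meet $B$. We write $\Pi-e$ for $\Pi-\{e\}$.

The record $\Pi-B$ is distributed as $\Pi$ conditioned on $B\subseteq U$. That event has probability at least $q^{|B|}$, with equality when $|B|=1$. Hence, for every function $\phi\ge0$,
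$$q^{|B|}\,\mathbb E\,\phi(\Pi-B)\le\mathbb E\,\phi(\Pi).\tag{4}$$
For $e\in U_i$ put $v_e=y_e[\Pi-e]$. Since $Y_e=0$ when $e\notin U$,
$$q\,\mathbb E[v_e]=\mathbb E[Y_e].\tag{5}$$

Fix a star $S$ that is light at time $i$. Independently of $\Pi$, form a set $F$ by including each element of $S\cap U_i$ independently with probability $\ell q$. This is at most 1 because $r\ge\sqrt t$. We have $\mathbb E|F|=\ell N_i(S)\le L/2$, and so $\mathbb E[|F|^2]\le L^2$. Define
$$F'=\Big\{e\in F:\sum_{f\in F\setminus\{e\}}c_i(e,f)<1\Big\},\qquad K=\{e\in F':v_e\ge2w_S/L\}.$$

By Markov's inequality, $\Pr[e\in F'\mid e\in F]\ge1-a_i(S,e)$. The set $F'$ is independent of $\Pi$, so (5) gives
$$\mathbb E[v(F')]\ge\ell\sum_{e\in S}\big(1-a_i(S,e)\big)\mathbb E[Y_e].\tag{6}$$

Say that $S$ *overflows* if $v(K)>2w_S$, and let $O_S$ be the indicator of this event. Each $e\in F$ has $v_e\le w_S$, so
$$v(F')\le w_S\big(2|F|/L+2+|F|\,O_S\big).$$
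Using $|F|\,O_S\le L^2O_S+|F|^2/L^2$, we obtain
$$\mathbb E[v(F')]\le w_S\big(4+L^2\,\mathbb E[O_S]\big).\tag{7}$$

It remains to show that overflow is rare. Put $\delta_{ef}(\Pi)=y_e[\Pi]-y_e[\Pi-f]$.

**Claim 1:** *If $S$ overflows, then for some $j\ge0$ there are a $j$-element set $G\subseteq F$ and distinct $e,f\in F\setminus G$ such that*

- *(i) $z_{ef}<L^{-10(j+1)}/r$;*
- *(ii) $y_g[\Pi-G]\ge w_S/L$ for all $g\in G$;*
- *(iii) $\delta_{ef}(\Pi-G-e)>w_S/L^2$.*

To prove the claim, take an inclusion-minimal $B_0\subseteq K$ with $v(B_0)>2w_S$. Each of its elements has $v_e\ge2w_S/L$, so $|B_0|-1\le L$. Call $B\subseteq B_0$ *stable* if
$$y_e[\Pi-B]\ge v_e-(|B|-1)\,w_S/L^2\qquad\text{for all }e\in B.$$
A stable set $B$ satisfies
$$y_e[\Pi-B]\ge v_e/2\ge w_S/L\qquad\text{for all }e\in B.\tag{8}$$
If $B_0$ were stable, the feasible vector $y[\Pi-B_0]$ would give $S$ a total of at least $v(B_0)/2>w_S$. So $B_0$ is not stable.

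Let $B\subseteq B_0$ be a minimal unstable set, and let $e\in B$ violate the defining inequality. Sets of size at most one are stable, so $|B|=j+2$ for some $j\ge0$. Because $e\in F'$, some $f\in B\setminus\{e\}$ has $c_i(e,f)<1/(j+1)$. This gives (i).

The set $G=B\setminus\{e,f\}$ is stable, so (8) gives (ii). The set $B\setminus\{f\}$ is also stable, so
$$y_e[\Pi-G-e]\ge v_e-j\,w_S/L^2>y_e[\Pi-B]+w_S/L^2 .$$
This is (iii), and Claim 1 is proved.

**Claim 2:** $\displaystyle\sum_{S\text{ light}}z_Sw_S\,\mathbb E[O_S]\le4\ell^2L^{-6}\sum_Sz_Sw_SN_i(S)$.

We take a union bound over the triples $(G,e,f)$ of Claim 1. A given triple lies in $F$ with probability $(\ell q)^{j+2}$, independently of $\Pi$.

Fix $S$, $j$, $e$ and $f$. At most $L$ elements $g\in S$ have $y_g[\Pi]\ge w_S/L$, so at most $L^j$ sets $G$ of size $j$ consist of such elements. Apply (4) first to $G$ and then to $\{e\}$:
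$$\begin{aligned}
q^{j+1}\sum_G\Pr[\text{(ii) and (iii)}]
&\le q\sum_G\Pr\big[y_g[\Pi]\ge w_S/L\ \ \forall g\in G,\ \text{ and }\ \delta_{ef}(\Pi-e)>w_S/L^2\big]\\
&\le L^j\,q\,\Pr\big[\delta_{ef}(\Pi-e)>w_S/L^2\big]\\
&\le L^j\,\Pr\big[\delta_{ef}(\Pi)>w_S/L^2\big]\\
&\le L^{j+4}\,\mathbb E[\delta_{ef}(\Pi)^2]/w_S^2 .
\end{aligned}$$
Consequently
$$\mathbb E[O_S]\le\sum_{j\ge0}\ell^{j+2}L^{j+4}\,q\sum_{\substack{e,f\in S\cap U_i\\ \text{satisfying (i)}}}\frac{\mathbb E[\delta_{ef}(\Pi)^2]}{w_S^2}.$$
Multiply by $z_Sw_S$ and sum over the light stars. Using $\sum_{S\ni e,f}z_S/w_S\le z_{ef}/p_e$ and then (i), we get
$$\sum_{S\text{ light}}z_Sw_S\,\mathbb E[O_S]\le\Big(\sum_{j\ge0}\ell^{j+2}L^{-9j-6}\Big)\,\frac qr\sum_{f\in U_i}\mathbb E\sum_e\frac{\delta_{ef}(\Pi)^2}{p_e}.$$

The series in parentheses is at most $2\ell^2L^{-6}$. The elements that become uncovered in passing from $\Pi$ to $\Pi-f$ are covered by the deleted stars. Those stars have expected weight at most $r\sum_{S\ni f}z_Sw_S$. By Lemma 4, the expectation on the right is at most twice this amount. Finally,
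$$q\sum_{f\in U_i}\sum_{S\ni f}z_Sw_S=\sum_Sz_Sw_SN_i(S).$$
This proves Claim 2.

Now combine (6) and (7), multiply by $z_S$, and sum over the light stars. Average over the first $i$ rounds. By Claim 2 and (2), $\ell$ times the quantity in the lemma is at most
$$4\kappa+L^2\cdot4\ell^2L^{-6}\mu\kappa\le5\kappa .\qquad\square$$

**Proof of Lemma 3:** We have $|Y|=\sum_Sz_S\sum_{e\in S}Y_e$. Divide the pairs $(S,e)$ into three classes.

1. *$S$ is not light at time $t$.* Doob's maximal inequality for the non-negative martingale $N_i(S)$ bounds the probability of this by $N_0(S)/M$. Since $Y(S)\le w_S$, inequality (2) bounds the expected contribution by $\mu\kappa/M=\kappa/\ell$.

2. *$S$ is light at time $t$, and $A(S,e)>H/2$.* The value $Y_e$ is at most $w_S$, and vanishes unless $e\in U$. By Lemma 5, the expected contribution is at most
$$\sum_Sz_Sw_S|S|\exp(-t)/L\le\mu\kappa/L\le\kappa/\ell .$$

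3. *$S$ is light at time $t$, and $A(S,e)\le H/2$.* Then $S$ is light at all times, so
$$\frac2H\sum_{i\in I}\frac{\chi_i(S)\,(1-a_i(S,e))}{t-i}=\frac2H\big(H-A(S,e)\big)\ge1 .$$
Multiply by $z_SY_e$, sum over these pairs, and apply Lemma 6 to each $i$. The expected contribution is at most $10\kappa/\ell$.

Thus $\mathbb E|Y|\le12\kappa/\ell$, and (1) gives $\mathbb E[\mathrm{LP}(U)]\le24\kappa/\ell$. □

**How far the lemma can be pushed.** Lemma 3 fails for some $\mu=\Theta(L)$, so only the factor $\ell^6$ is open to improvement.

To see this, let $\kappa=t^4$ and $n=\lceil\kappa L\exp(t)\rceil$. Form $t$ partitions of the elements into $\kappa$ parts each, placing the elements uniformly and independently. Make each part a star of weight 1 and value $1/t$.

Expose the draws before the placements. By Chebyshev's inequality, with probability $1-O(1/t)$ the undrawn fraction of every partition is $(1\pm1/t)\exp(-1)$. Given such draws, the elements survive independently with probability $\Theta(\exp(-t))$. An element both survives and lies in a given part with probability $O(\exp(-t)/\kappa)$.

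By Chernoff bounds, with high probability $|U|=\Omega(\kappa L)$, while each of the $t^5$ parts contains $O(L)$ elements of $U$. So some choice of partitions has $\mathbb E[\mathrm{LP}(U)]=\Omega(\kappa)$.

## 4 Unweighted K-Medians in Terms of n

This section bounds the size ratio by a function of $n$ alone, as in [14]. When $k$ is small we use the gap between $1-1/k$ and $\exp(-1/k)$, which also underlies Slavík's bound for set cover [11].

**Guarantee 2.** *For an unweighted instance with $n$ sufficiently large and finite LP optimum $D$, one can find in expected polynomial time a set of distance at most $D$ with at most*
$$k\,[\ln n-\ln_2n-\ln_3n+7\ln_4n+O(1)]$$
*sites.*

**Proof:** Solve the LP and put $u=(\ln n)/k$. If $u\le4\ln_3n$, apply Guarantee 1 with $d=\lceil4n\ln_3n/\ln n\rceil$, which is at least $n/k$. Then $\alpha(d)+1$ has the stated form.

Otherwise apply Lemma 1 with $\eta=1/\lceil\ln n\rceil$. Draw $T=\lceil(k'-\tfrac12)\ln(n/k)\rceil$ stars as in Lemma 2. Here $1\le Z\le k'$ and $-\ln(1-1/k')\ge1/(k'-\tfrac12)$, so $(1-1/Z)^T\le k/n$.

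The expected number of uncovered elements is therefore at most $k$, and with probability at least $1/2$ there are at most $2k$ of them. By Lemma 2, the chosen sites are ready except with probability at most $k\lceil\ln n\rceil/n=o(1)$. Repeat until both events occur.

Take one star for each uncovered element, and add the best single site. The distance is then at most $D$. Since $k'\le k+2k/\ln n$, the number of sites is at most
$$T+2k+1\le k\,[\ln(n/k)-u/2+O(1)]=k\,[\ln n-\ln_2n+\ln u-u/2+O(1)].$$
Finally, $\ln u-u/2\le1-u/4\le1-\ln_3n$. □

## Appendix

The following tail bound is a standard stopping-time argument, a discrete form of Khas'minskii's lemma.

**Lemma 7.** *Let $X_0,\dots,X_m$ be non-negative random variables adapted to a filtration $(\mathcal F_i)$. Suppose that for some $b>0$ we have $\mathbb E[\sum_{i\ge h}X_i\mid\mathcal F_h]\le b$ for every $h$. Then $\Pr[\sum_iX_i>2bj]\le2^{-j}$ for every integer $j\ge0$.*

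**Proof:** Put $X=\sum_iX_i$ and fix $u\ge0$. If $X>u$, there is a first index $h$ with $X_0+\dots+X_h>u$. The event that a given $h$ is this index belongs to $\mathcal F_h$.

On that event, $X>u+2b$ requires $\sum_{i\ge h}X_i>2b$. By Markov's inequality this has conditional probability at most $1/2$. Hence $\Pr[X>u+2b]\le\frac12\Pr[X>u]$, and induction on $j$ completes the proof. □

## References

[1] D. Achlioptas and A. Coja-Oghlan. Algorithmic barriers from phase transitions. In *Proc. 49th IEEE Symposium on Foundations of Computer Science*, 2008.

[2] O. Bousquet and A. Elisseeff. Stability and generalization. *Journal of Machine Learning Research*, 2:499–526, 2002.

[3] M. Chrobak, C. Kenyon, J. Noga, and N. E. Young. Incremental medians via online bidding. *Algorithmica*, 50:455–478, 2008.

[4] V. Chvátal. A greedy heuristic for the set-covering problem. *Mathematics of Operations Research*, 4(3):233–235, 1979.

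[5] M. Fürer and H. Yu. Packing-based approximation algorithm for the k-set cover problem. In *Proc. International Symposium on Algorithms and Computation*, pages 484–493, 2011.

[6] A. Gupta, E. Lee, and J. Li. A local search-based approach for set covering. arXiv:2211.04444, 2022.

[7] D. S. Johnson. Approximation algorithms for combinatorial problems. *Journal of Computer and System Sciences*, 9:256–278, 1974.

[8] J.-H. Lin and J. S. Vitter. ε-approximations with minimum packing constraint violation. In *Proc. 24th ACM Symposium on Theory of Computing*, pages 771–782, 1992.

[9] L. Lovász. On the ratio of optimal integral and fractional covers. *Discrete Mathematics*, 13:383–390, 1975.

[10] N. Pippenger and J. Spencer. Asymptotic behavior of the chromatic index for hypergraphs. *Journal of Combinatorial Theory, Series A*, 51:24–42, 1989.

[11] P. Slavík. A tight analysis of the greedy algorithm for set cover. *Journal of Algorithms*, 25:237–254, 1997.

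[12] A. Srinivasan. New approaches to covering and packing problems. In *Proc. 12th ACM-SIAM Symposium on Discrete Algorithms*, 2001.

[13] L. Trevisan. Non-approximability results for optimization problems on bounded degree instances. In *Proc. 33rd ACM Symposium on Theory of Computing*, 2001.

[14] N. E. Young. Greedy approximation algorithms for k-medians by randomized rounding. Technical Report PCS-TR99-344, Dartmouth College, 1999.

[15] N. E. Young. K-medians, facility location, and the Chernoff-Wald bound. In *Proc. 11th ACM-SIAM Symposium on Discrete Algorithms*, pages 86–95, 2000.

[16] N. E. Young. An improved approximation algorithm for k-Median. arXiv:2511.12230, 2025.
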